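# Joint Intersectability of Relational Paths: Complexity and Implications for Lifted Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maier et al. (2013b) reason about a *relational causal model* (RCM) through its *abstract ground graph* (AGG), which records the pairs of relational paths that can reach a common item. Lee and Honavar (2015) proposed a linear-time test for such pairs. We ask when $k$ paths can reach a common item, under the bridge burning semantics used in both works. For $k=2$, we show that the proposed test is incorrect, and we give an exact one. For arbitrary $k$, the problem is NEXPTIME-complete, already on one fixed schema with binary relationships. It is in NP for every fixed $k$ and NP-complete for every fixed $k\ge 33$. Paths of length at most $h$ may meet only in skeletons of size *triply exponential* in $h$, and this is the worst case. In contrast, the problem takes polynomial time under path semantics.

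## 1 INTRODUCTION

Causal questions often concern interacting entities, such as employees who develop products that business units fund. The relational causal model (RCM; Maier et al., 2010, 2013a) describes such a domain through *relational paths*, which identify items relative to a base item, e.g., the products developed by an employee's co-workers. Different paths can lead to the same item. Conditioning on one relational variable can therefore fix part of another, and a lifted representation has to account for such overlaps.

The abstract ground graph (AGG; Maier et al., 2013b) has a vertex for each *pair* of relational variables that can overlap. Lee and Honavar (2015) refined the criterion for such pairs. They also introduced *co-intersectability* to determine the edges at these vertices, and showed that even the revised AGG is not complete for relational *d*-separation. The extension to cyclic models by Ahsan et al. (2022) is again pairwise. Larger sets of paths that reach one item appear in the canonical unshielded triples of Lee and Honavar (2016), who replace the original *bridge burning semantics* (BBS) by *path semantics*.

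**Motivation and Contributions.** A *d*-connecting path can require one item to lie in the terminal sets of many relational paths at once. We therefore ask: *when can $k$ relational paths reach a common item, and how large must a skeleton be for them to do so?* To our knowledge, this question has not been studied. Our contributions are as follows:

1. We give a counterexample to the two-path criterion of Lee and Honavar (2015) and prove a corrected criterion.
2. We show that the general problem is in NEXPTIME. For fixed $k$ it is in NP, and so is co-intersectability.
3. On one fixed schema, we prove NEXPTIME-hardness, NP-hardness for 33 paths, and a tight triply exponential bound on the size of the required skeleton.
4. We deduce that overlaps of bounded order do not determine the others. We also deduce that checking whether a *d*-connection of an AGG is real is NEXPTIME-hard, even when no dependency relates two different items.

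Several tools come from logic. Counting types by integer programming follows Pratt-Hartmann (2005). Forcing a torus with counters and a unique origin follows Tobies (2000), and forcing a large tree with a counter follows Grädel et al. (1997). Our hubs resemble the spy points of Blackburn and Seligman (1995). Those languages have negation and universal quantifiers. The main work here is to obtain their effect from the single requirement that some item be reached by every path.

## 2 PRELIMINARIES

We use the setting of Lee and Honavar (2015). A *relational schema* $\mathcal S$ has entity classes, relationship classes, attribute classes, and cardinalities $\mathsf{card}(R,E)\in\{\mathsf{one},\mathsf{many}\}$. A relationship class $R$ is a tuple of two or more distinct entity classes, and it is *adjacent* to each of them. We call an ordered pair $(I,J)$ of adjacent classes *functional* if $I$ is a relationship class or $\mathsf{card}(J,I)=\mathsf{one}$.

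**Definition 1.** A *partial skeleton* is a finite simple graph whose vertices, called *items*, are labeled by classes. Edges join items of adjacent classes. If $(I,J)$ is functional, an item of class $I$ has at most one neighbor of class $J$. The graph is a *skeleton* if every item of a relationship class $R$ has a neighbor in each entity class of $R$.

Two relationship items may have the same class and participants. The skeletons built in Section 4 contain no such pair, so the lower bounds do not depend on this convention.

**Definition 2.** A *relational path* $P=[P_1,\dots,P_{|P|}]$ is a sequence of classes in which consecutive classes are adjacent, and $P_{j-1}\ne P_{j+1}$ whenever $(P_j,P_{j+1})$ is functional. Its *perspective* is $P_1$ and its *terminal class* is $P_{|P|}$. We write $P^{i:j}$ for a subpath and $\tilde P$ for the reverse.

### 2.1 TERMINAL SETS

For a *base* item $b$ of class $P_1$, let $P^{1:1}|_b=\{b\}$. Under BBS, $P^{1:j}|_b$ consists of the items of class $P_j$ that have a neighbor in $P^{1:j-1}|_b$ and belong to no $P^{1:i}|_b$ with $i<j$. The last of these sets is the *terminal set* $P|_b$. An item in $P^{1:j}|_b$ is *burnt* at time $j$. All other items have burn time $\infty$.

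**Lemma 1.** *Add new items to a partial skeleton so that each connected component of new items is adjacent to at most one old item. Then, for every path and every old base, the burn times of the old items are unchanged.*

*Proof.* A new item can be burnt only after the old item at which its component is attached. Hence no old item is burnt from a new one, and the claim follows by induction on time. ∎

In particular, we can complete a partial skeleton with fresh entities, so it suffices to construct partial skeletons.

### 2.2 RELATIONAL CAUSAL MODELS AND ABSTRACT GROUND GRAPHS

A *relational variable* $P.X$ pairs a path with an attribute of its terminal class. An RCM is an acyclic set of dependencies $R.X\to[I].Y$, where $R$ is a path with perspective $I$. Its *ground graph* on a skeleton has an edge $x.X\to y.Y$ whenever $x\in R|_y$ for such a dependency. *Relational d-separation* holds when the terminal sets of the query variables are *d*-separated in every ground graph, for every base.

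Two paths are *intersectable* if their terminal sets meet for some skeleton and base. A tuple $\langle Q,R,P,P'\rangle$ is *co-intersectable* if some skeleton has a base $b$ and an item $x\in Q|_b$ with $R|_x\cap P|_b\cap P'|_b\neq\emptyset$.

Besides the relational variables, the AGG has a vertex $P.X\cap P'.X$ for each intersectable pair. This vertex is conditioned on whenever $P.X$ or $P'.X$ is. In the revised AGG, it inherits an edge of $P.X$ when the corresponding tuple is co-intersectable (Lee and Honavar, 2015).

## 3 INTERSECTABILITY OF TWO OR MORE PATHS

### 3.1 TWO PATHS: A CORRECTED CRITERION

Let $\mathsf{LLRSP}(P,Q)$ be the length of the longest common prefix of $P$ and $Q$ in which every step is functional. Suppose that $P$ and $Q$ share their perspective and terminal class, that neither is a prefix of the other, and that $|Q|\le|P|$. Lemma 1 of Lee and Honavar (2015) asserts that they are intersectable if and only if
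$$\maths{}\mathsf{LLRSP}(P,Q)+\mathsf{LLRSP}(\tilde P,\tilde Q)\le|Q|.$$
This condition is not sufficient.

**Example 1.** Let $\mathsf{Dev}$ be many-to-many, and take
$$Q=[\mathsf{Emp},\mathsf{Dev},\mathsf{Prod},\mathsf{Fund}],\qquad P=[\mathsf{Emp},\mathsf{Dev},\mathsf{Prod},\mathsf{Dev},\mathsf{Emp},\mathsf{Dev},\mathsf{Prod},\mathsf{Fund}].$$
The condition reads $1+2\le4$. However, a $\mathsf{Fund}$ item in $P|_b\cap Q|_b$ has only one product. That product would lie in both $P^{1:7}|_b$ and $Q^{1:3}|_b=P^{1:3}|_b$, which BBS forbids.

Two paths burn the same items for as long as they agree, whether or not their steps are functional. Taking this into account gives an exact linear-time test.

**Theorem 1.** *Let $P\ne Q$ share their perspective and terminal class, with $|Q|\le|P|$. Let $p$ be the length of their longest common prefix, and let $n=\mathsf{LLRSP}(\tilde P,\tilde Q)$. Then $P$ and $Q$ are intersectable if and only if $p+n\le|Q|$.*

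*Proof.* See Appendix. ∎

### 3.2 JOINT INTERSECTABILITY

**Definition 3 (Joint intersectability).** A finite family of paths with a common perspective and terminal class is *jointly intersectable* if some skeleton has items $b,c$ with $c\in P|_b$ for every path $P$ of the family. Such a skeleton is a *witness*.

**Example 2.** Let $R_1,R_2=\langle B,E\rangle$, $R_3=\langle E,C\rangle$ and $R_4=\langle B,C\rangle$, with all cardinalities $\mathsf{one}$. By Theorem 1, the paths
$$[B,R_1,E,R_3,C],\qquad [B,R_2,E,R_3,C],\qquad [B,R_1,E,R_2,B,R_4,C]$$
are pairwise intersectable. If the first two meet, then $R_1$ and $R_2$ join $b$ to the same entity. The third path then returns to $b$ and stops. Hence the family is not jointly intersectable.

Obstructions of this kind are easy to detect. They are the only ones under *path semantics*, where $P|_b$ consists of the ends of the simple paths from $b$ that spell $P$.

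**Proposition 1.** *(a) Joint intersectability is decidable in polynomial time under path semantics, and also under BBS if all cardinalities are $\mathsf{one}$.*

*(b) Suppose that all cardinalities are $\mathsf{many}$, and that the perspective and the terminal class are entity classes. Then a family is jointly intersectable under BBS if and only if no member is a proper prefix of another.*

*Proof.* See Appendix. ∎

### 3.3 AN UPPER BOUND

Under BBS, an item that is burnt early cannot relay the traversal later. Additional items can thus block a shortcut to $c$, and a witness may need many items beyond one route for each path. To bound their number, we count items by their burn times.

Consider $k$ paths, each with its own base. A *requirement* prescribes finite burn times for a nonempty subset of the paths. It is *met* if some item has those burn times.

**Theorem 2.** *Given $k$ paths of length at most $h$ and a list of requirements, one can decide whether some skeleton and bases meet all the requirements, in nondeterministic time polynomial in the input size and in $(h+1)^{k^2}$. If they can be met, then they can be met by a skeleton with at most $|\mathcal S|\cdot2^{(h+1)^{O(k^2)}}$ items.*

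*Proof.* See Appendix. ∎

**Corollary 1.** *Joint intersectability is in NEXPTIME, and in NP for every fixed $k$. Co-intersectability is in NP.*

*Proof.* For joint intersectability, require one item that every path burns at time 1 and one that every path burns at its last step. For co-intersectability, write $t$ for burn times and require three items, satisfying respectively
$$t_Q=t_P=t_{P'}=1;\qquad t_Q=|Q|,\ t_R=1;\qquad t_R=|R|,\ t_P=|P|,\ t_{P'}=|P'|.\qquad∎$$

Lee and Honavar (2015) remark, without giving an encoding, that co-intersectability can be computed by constraint satisfaction. Corollary 1 shows that an encoding of polynomial size exists.

## 4 INTRACTABILITY OF JOINT INTERSECTABILITY

**Theorem 3.** *There is a fixed schema $\mathcal S^*$, with binary relationship classes only, on which the following hold under BBS.*

*(a) Joint intersectability is NEXPTIME-complete.*

*(b) Let $w(h)$ be the least number such that every jointly intersectable family of paths of length at most $h$ has a witness with at most $w(h)$ items. Then $w(h)=2^{2^{2^{\Theta(h)}}}$.*

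*(c) For every fixed $k\ge33$, joint intersectability of at most $k$ paths is NP-complete.*

The upper bounds follow from Section 3.3. For (b), note that a fixed schema has only $2^{O(h)}$ paths of length at most $h$. We proceed to the lower bounds.

### 4.1 EXPRESSING CONSTRAINTS BY INTERSECTION

We view a binary relationship item as an edge between two entities. A relationship class gives a *letter* $a:E\to F$ and its inverse $\bar a:F\to E$. A letter is *functional* if the cardinality at its source is $\mathsf{one}$. A composable word is a relational path exactly when it has no factor $a\bar a$ with $\bar a$ functional.

Under BBS, each letter replaces the current set of entities, the *front*, by its successors that are not yet burnt. Burnt relationship items can be ignored, because both ends of such an item are already burnt.

The *core schema* has a hub class $H$, a label class $L$, and four *cell classes* $N_0,N_1,N,M$. Its letters are listed below. A symbol used with several sources or targets stands for a separate relationship class in each case.

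| Letters | Source and target | Cardinalities |
|---|---|---|
| $l_1,l_2,l_3$ | $H\to A$, for each cell class $A$ | many-to-many |
| $\gamma$ | $H\to L$ | many-to-many |
| $\lambda$ | $L\to N_0$ and $L\to N_1$ | many-to-many |
| $f_1,f_2$ | $N_0\to N_1$ and $N_1\to N_0$ | one-to-one |
| $e$ | $N\to M$ | many-to-one |
| $s,d$ | $M\to N$ | many-to-one |
| $u$ | $M\to H$ | many-to-one |
| $u'$ | $H\to N$ | many-to-one |

Here *many-to-one* means that the letter is functional and its inverse is not.

#### 4.1.1 Scripts and Demands

Fix finitely many *names*, each with a core entity class. They are interpreted as entities of a core skeleton, not necessarily distinct.

**Definition 4 (Script).** A *script* is a sequence of core letters and *jumps* $\langle v\rangle$ to names, beginning with a jump. The letters following $\langle v\rangle$, up to the next jump, form a relational path from the class of $v$. Every letter before the last jump is functional.

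The first jump sets the front to the named entity. Letters act as above. A later jump $\langle v\rangle$ produces the front $\{v\}$ if the current front is nonempty and $v$ is not yet burnt, and the empty front otherwise.

**Definition 5 (Demand).** Let $w$ be a script and $v$ a name.

- $\mathsf{hit}(w,v)$ demands that $v$ lie in the last front. Here $w$ must end in the class of $v$.
- $\mathsf{miss}(w,v)$ demands that the front produced by the last jump be nonempty and that $v$ never be burnt. Here the last jump must be followed by a non-functional letter.

**Lemma 2.** *The core schema has a fixed binary extension $\mathcal S^*$ with the following property. From a finite set of demands, one can compute in polynomial time a family of paths that is jointly intersectable if and only if the demands are satisfiable. The core part of every witness satisfies the demands.*

*The family has one path for each demand and one for each distinct script prefix that ends in a jump. With $\nu\ge2$ names, scripts of length at most $q$ give paths of length $O(q\log\nu)$.*

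*Proof.* See Appendix. ∎

#### 4.1.2 Guards and Closure

Let $w'$ be a word whose interior entity classes are pairwise distinct. We write $\mathsf{guard}(w;v,w',v')$ for the two demands $\mathsf{hit}(w,v)$ and $\mathsf{miss}(ww',v')$. Together they imply:

> (G) Every walk from $v$ to $v'$ that spells $w'$ has an interior entity burnt during $w$.

Indeed, otherwise the front would follow the walk and burn $v'$ by the last step. Property (G) has the form "for all … there exists …", and it lets us force new items.

Let $z_1,z_2,z_3$ be names of class $H$. A cell is *live* if $l_i$ joins $z_i$ to it for $i=1,2,3$. Let $f:A\to A'$ be a functional letter between cell classes. Write $l_i$ for the letters into $A$ and $l_i'$ for those into $A'$. Then $\mathsf{closure}(f)$ consists of three guards:
$$\mathsf{guard}\big(\langle z_1\rangle\, l_1'\,\bar f\,\bar l_2;\ z_2,\ l_2\,\bar l_3,\ z_3\big),$$
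$$\mathsf{guard}\big(\langle z_i\rangle\, l_i'\,\bar l_1';\ z_1,\ l_1'\,\bar f\,\bar l_j,\ z_j\big)\qquad\text{for }(i,j)=(2,3),(3,2).$$

We say that a skeleton has *standard links* if $z_1,z_2,z_3$ are distinct, and each $l_i$ joins $z_i$ to every cell and has no other edges.

**Lemma 3.** *If $\mathsf{closure}(f)$ holds and $x\in A$ is live, then $f(x)$ exists and is live. Conversely, $\mathsf{closure}(f)$ holds if the links are standard, $A$ is nonempty, and $f$ is defined on all of $A$.*

*Proof.* See Appendix. ∎

### 4.2 ARBITRARILY MANY PATHS

A *record system* consists of a record length $m$ and two Boolean circuits $\chi$ and $\omega$. A *model* is a finite set $X$ with permutations $f_1,f_2$ and records $\rho:X\to\{0,1\}^m$ such that:

- $\chi(\rho(x),\rho(f_1x),\rho(f_2x))=1$ for every $x$;
- exactly one $x$, the *origin*, has $\omega(\rho(x))=1$; and
- $X$ splits into two parity classes that both $f_1$ and $f_2$ interchange.

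Introducing one variable per gate gives a 3-CNF formula of linear size. Its other variables are three records $r,r^1,r^2$ and a bit $y$. It asserts $\chi(r,r^1,r^2)=1$ and $y=\omega(r)$.

We form disjoint *groups* of *labels*. Each variable has a group consisting of its two values, and each clause has a group consisting of its literal occurrences. Let $K_0$ contain each pair of a literal occurrence and the value that falsifies it. For $i=1,2$, let $K_i$ contain the pairs $(r^i_j{=}0,\ r_j{=}1)$ and $(r^i_j{=}1,\ r_j{=}0)$ for every position $j$.

Put $f_0=\mathrm{id}$. Suppose that each $x$ chooses one label from every group. Call the choice *consistent* if no $(\alpha,\beta)\in K_i$ has $\alpha$ chosen at some $x$ and $\beta$ chosen at $f_ix$. The records satisfying the condition on $\chi$ are exactly the values of $r$ in consistent choices.

We use $z_1,z_2,z_3$, a name $o$ of class $N_0$, a name of class $H$ for each group, and a name of class $L$ for each label. The demands below are imposed for both $N_0$ and $N_1$ wherever they make sense.

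- **(D1)** $\mathsf{closure}(f_1)$, $\mathsf{closure}(f_2)$, and $\mathsf{hit}(\langle z_i\rangle l_i,o)$ for $i=1,2,3$.
- **(D2)** $\mathsf{guard}(\langle g\rangle\gamma\lambda\bar l_2;\ z_2,\ l_2\bar l_3,\ z_3)$ for each group $g$.
- **(D3)** $\mathsf{miss}(\langle\alpha_1\rangle\cdots\langle\alpha_q\rangle\langle g\rangle\gamma\lambda\bar l_3,\ z_3)$ for each group $g=\{\alpha_1,\dots,\alpha_q\}$. Here $q\le3$.
- **(D4)** $\mathsf{miss}(\langle\alpha\rangle\lambda\bar\lambda,\beta)$ for $(\alpha,\beta)\in K_0$, and $\mathsf{miss}(\langle\alpha\rangle\lambda f_i\bar\lambda,\beta)$ for $(\alpha,\beta)\in K_i$, $i=1,2$.
- **(D5)** $\mathsf{miss}(\langle o\rangle\langle y{=}1\rangle\lambda\bar l_3,\ z_3)$ and $\mathsf{miss}(\langle y{=}0\rangle\lambda,\ o)$.

**Claim 1.** *These demands are satisfiable if and only if the record system has a model. In any skeleton satisfying them, the live cells of $N_0$ and $N_1$ form a model.*

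*Proof.* See Appendix. ∎

For a record system of size $n$, there are $O(n)$ names and demands, and the scripts have bounded length. Lemma 2 therefore gives $O(n)$ paths of length $O(\log n)$.

*Proof of Theorem 3(a).* The following problem is NEXPTIME-hard (Börger et al., 1997, Section 6.1; Tobies, 2000). We are given tiles with horizontal and vertical compatibility relations, $n\ge1$ in unary, and the first at most $n$ tiles of a row. We must decide whether these extend to a tiling of the $2^n\times2^n$ torus.

Let a record consist of coordinates $(i,j)$ modulo $2^n$ and a tile. The circuit $\chi$ checks that $f_1$ and $f_2$ lead to coordinates $(i+1,j)$ and $(i,j+1)$, that the tiles are compatible, and that the prescribed tiles are respected. The circuit $\omega$ tests for $(0,0)$.

A tiling is a model, with parity $i+j$. Conversely, in a model the permutations inject the elements with any given coordinates into those with the next coordinates. All coordinates thus occur equally often, and $(0,0)$ occurs once. Hence the model is a tiled torus. ∎

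*Proof of Theorem 3(b).* Let a record consist of an $n$-bit counter $j$ and a flag in $\{1,2\}$. If $j<2^n-1$, the circuit $\chi$ requires $f_ix$ to have record $(j+1,i)$. Otherwise it requires nothing. The circuit $\omega$ tests for $j=0$. This system has size $O(n)$.

To build a model, take a complete binary tree of depth $2^n-1$, with child maps $f_1,f_2$ and parity given by depth. Add elements with counter $2^n-1$ until the parity classes have equal size. Then extend $f_1,f_2$ to permutations that interchange the classes.

In every model, $f_1$ and $f_2$ map the elements with counter $j<2^n-1$ injectively to disjoint sets of elements with counter $j+1$. Every witness therefore has at least $2^{2^n-1}$ items, while the paths have length $O(\log n)$. ∎

### 4.3 A BOUNDED NUMBER OF PATHS

With a bounded number of paths, the instance must be written inside the paths. We reduce from bin packing: can pieces of positive integer sizes $n_1,\dots,n_q$ be placed in $m$ bins of capacity $\kappa\ge2$? This problem is NP-complete even when all numbers are written in unary (Garey and Johnson, 1979). Define
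$$W_{\rm pieces}=(es)^{n_1-1}\,ed\,(es)^{n_2-1}\,ed\cdots ed\,(es)^{n_q-1},$$
$$W_{\rm bins}=(es)^{\kappa-1}eu\,\big(u'(es)^{\kappa-1}eu\big)^{m-1}.$$

We use names $z_1,\dots,z_4$ of class $H$ and $o,o',o''$ of class $N$. Below, $l_i$ leads into $N$ and $l_i'$ into $M$.

- **(B1)** $\mathsf{closure}(e)$, $\mathsf{closure}(s)$, $\mathsf{closure}(d)$, and $\mathsf{hit}(\langle z_i\rangle l_i,o)$ for $i=1,2,3$.
- **(B2)** $\mathsf{hit}(\langle o\rangle W_{\rm pieces},\ o')$.
- **(B3)** $\mathsf{miss}(\langle z_4\rangle\langle o''\rangle W_{\rm bins}\langle z_1\rangle l_1\bar l_3,\ z_3)$.
- **(B4)** $\mathsf{guard}(\langle o\rangle\langle z_4\rangle\bar u\,\bar l_1';\ z_1,\ l_1'\,s\,\bar l_3,\ z_3)$.

**Claim 2.** *These demands are satisfiable if and only if the pieces fit into the bins.*

*Proof.* See Appendix. ∎

*Proof of Theorem 3(c).* There are at most $21+1+1+2=25$ demands. Eight script prefixes end in a jump: $\langle z_1\rangle$, $\langle z_2\rangle$, $\langle z_3\rangle$, $\langle o\rangle$, $\langle o\rangle\langle z_4\rangle$, and the three in (B3). Lemma 2 gives at most 33 paths. ∎

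### 4.4 IMPLICATIONS FOR ABSTRACT GROUND GRAPHS

One might hope to capture all overlaps by adding intersection variables of some fixed order to the AGG. This is not possible.

**Corollary 2.** *For every $r$, there is a family on $\mathcal S^*$ that is not jointly intersectable, although each of its subfamilies with at most $r$ members is.*

*Proof.* Otherwise, checking the polynomially many small subfamilies by Corollary 1 would put a NEXPTIME-complete problem in NP. This contradicts $\mathrm{NP}\ne\mathrm{NEXPTIME}$ (Seiferas et al., 1978). ∎

Lee and Honavar (2015) suggest an additional test of whether a *d*-connection found in an AGG occurs in some ground graph, and they leave its efficiency open. Overlaps alone make such a test intractable.

**Corollary 3.** *It is NEXPTIME-hard to decide whether a query that is d-connected in the revised AGG is d-connected in some ground graph. This holds even if every dependency relates two attributes of the same item.*

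*Proof.* Take distinct paths $P^{(1)},\dots,P^{(k)}$ with terminal class $C$. We may assume that they are pairwise intersectable. If they are not, Theorem 1 detects it, and we substitute the negative instance of Example 2.

Give $C$ the attributes $X_0,\dots,X_k$ and $Y_1,\dots,Y_k$, with dependencies $[C].X_{i-1}\to[C].Y_i\leftarrow[C].X_i$. Query $P^{(1)}.X_0$ against $P^{(1)}.X_k$ given $\{P^{(i)}.Y_i\}_{i=1}^k$.

A ground graph consists of disjoint copies of one chain of colliders, one copy for each item $c$. The copy at $c$ connects the query exactly when $c\in\bigcap_iP^{(i)}|_b$. Hence the query is *d*-connected in some ground graph if and only if the family is jointly intersectable.

For $i\ge2$, the tuple $\langle P^{(1)},[C],P^{(1)},P^{(i)}\rangle$ is co-intersectable, since this only says that $P^{(1)}$ and $P^{(i)}$ are intersectable. The revised AGG therefore has a *d*-connecting path through the vertices $P^{(1)}.X_i$, with colliders $P^{(1)}.Y_1$ and $P^{(1)}.Y_i\cap P^{(i)}.Y_i$ for $i\ge2$. ∎

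## 5 CONCLUDING REMARKS

Intersection variables allow an AGG to represent overlaps between relational variables. We corrected the criterion for two paths and determined the complexity of overlaps of arbitrary order. The problem is NEXPTIME-complete on a fixed schema, and it remains NP-complete for a bounded number of paths. Since it is polynomial under path semantics, the difficulty is due to bridge burning. Moreover, quantifying over all skeletons can make an independence fail only on skeletons far larger than any database.

Two questions remain open: 1) whether co-intersectability, and joint intersectability for $3\le k\le32$, can be decided in polynomial time (we prove only membership in NP, and we have not tried to minimize the constant 33); and 2) which fixed schemas with mixed cardinalities are tractable.

## APPENDIX

We first prove the results of Section 3.

**Theorem 1.** *$P$ and $Q$ are intersectable if and only if $p+n\le|Q|$.*

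*Proof.* Put $j=|Q|-n+1$ and $j'=|P|-n+1$. The condition says that $p<j$.

(If part) Take a path of items $q_1,\dots,q_{|Q|}$ spelling $Q$. Add a second branch from $q_p$ to $q_j$, with fresh interior items, spelling $P^{p:j'}$. Its interior is nonempty: otherwise $j=j'=p+1$, which would give $P_{p+1}=Q_{p+1}$.

We check that this is a partial skeleton. Since $P$ and $Q$ are valid, it suffices to compare the two branches at their ends. At $q_p$, the two branch neighbors have different classes. At $q_j$, by the maximality of $n$, they have different classes or the step to them is not functional.

Both traversals from $q_1$ reach $q_p$ at time $p$. Each then enters only its own branch, because $P_{p+1}\neq Q_{p+1}$. Thus $Q$ burns $q_j$ at time $j$, and $P$ burns it at time $j'$. The items after $q_j$ are accessible only through $q_j$, so both terminal sets contain $q_{|Q|}$.

(Only if part) Let $c\in P|_b\cap Q|_b$, and trace both traversals back from $c$ for $n-1$ steps. These steps agree and are functional, so they end at a common item $x\in Q^{1:j}|_b\cap P^{1:j'}|_b$. Suppose that $p\ge j$. Then $x\in P^{1:j}|_b$, and so $j=j'$ by BBS. The common prefix and the common suffix now cover both paths, which contradicts $P\neq Q$. ∎

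**Proposition 1.** *Joint intersectability is polynomial in the cases of part (a), and equivalent to prefix-freeness in the case of part (b).*

*Proof.* Take one path of items for each member of the family. Glue these paths at their first items and at their last items, and call the result $\Gamma$.

(a) Fold $\Gamma$ in the manner of Stallings (1983): while an item of class $I$ has two neighbors of class $J$ with $(I,J)$ functional, identify those neighbors. Accept if no two items of the same path have been identified.

On acceptance, the folded graph is a partial skeleton containing the required simple paths. Conversely, a witness receives a class-preserving homomorphism from $\Gamma$ that is injective on each path. This homomorphism factors through every fold, so the test accepts. If all cardinalities are $\mathsf{one}$, each step reaches at most one item, and the two semantics coincide.

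(b) Necessity is immediate from BBS. For sufficiency, we may assume that every path has length at least 3. Then $\Gamma$ is a partial skeleton. Until the common end $c$ is burnt, a traversal of $P$ moves along the branches only away from $b$. It can burn $c$ too early only along a branch that spells a proper prefix of $P$. ∎

**Theorem 2.** *Requirements on $k$ paths of length at most $h$ can be decided within the stated time bound, and met within the stated size bound.*

*Proof.* By induction on $j$, a function $t$ from items to $\{1,\dots,|P|,\infty\}$ is the burn time of $P$ from some base if and only if the following hold.

1. Exactly one item has $t=1$, and an item with $t=j<\infty$ has class $P_j$.
2. An item with $1<t=j<\infty$ has a neighbor with $t=j-1$.
3. If $t(x)=j<|P|$, then every neighbor of $x$ of class $P_{j+1}$ has $t\le j+1$.

We work with partial skeletons and discard the classes that lie on none of the paths. A *type* consists of a class and $k$ burn times compatible with that class. There are at most $kh(h+1)^k$ types.

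A *profile* is a type together with a set of at most $k$ *needed* types. For each path on which its time is $j$ with $1<j<\infty$, some needed type must have time $j-1$. There are $\mu\le(h+1)^{O(k^2)}$ profiles.

Guess a set of profiles whose types meet all the requirements. For these profiles, introduce integer variables $n_\pi\ge1$ counting items and $m_{\pi\pi'}=m_{\pi'\pi}\ge0$ counting edges. Set $m_{\pi\pi'}=0$ unless the classes are adjacent and such an edge respects condition 3, in both directions, for every path. Impose
$$\sum_{\pi\text{ with time 1 on }P}n_\pi=1\quad\text{for each path }P,$$
$$\sum_{\pi'\text{ of type }\tau}m_{\pi\pi'}\ge n_\pi\quad\text{whenever }\pi\text{ needs }\tau,$$
$$\sum_{\pi'\text{ of class }J}m_{\pi\pi'}\le n_\pi\quad\text{whenever }(\text{class of }\pi,\,J)\text{ is functional}.$$

A skeleton meeting the requirements gives a solution. Assign each item a profile by choosing neighbors as in condition 2, and count.

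Conversely, given a solution, create the specified numbers of items and edges. For each $\pi$ and $J$, list the edges from profile $\pi$ to class $J$, grouped by the type of their other end. Assign their ends at $\pi$ cyclically to the $n_\pi$ items. Each item receives a neighbor of every needed type, and at most one edge to class $J$ when that step is functional. No parallel edges arise, because steps out of relationship classes are functional. We obtain a partial skeleton satisfying conditions 1–3, so the assigned times are the true burn times.

The system has size polynomial in $\mu$. A solvable system of linear inequalities over the nonnegative integers has a solution whose bit length is polynomial in the size of the system (Papadimitriou, 1981). We guess and verify such a solution. Completing the partial skeleton multiplies its size by at most $|\mathcal S|$. ∎

We next prove the lemmas and claims of Section 4.

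**Lemma 2.** *Demands can be translated into joint intersectability on a fixed schema $\mathcal S^*$.*

*Proof.* Add entity classes $B,C,T,T'$ and the following many-to-one letters:

- $\mathsf{in}_E:E\to T$, for $E=B$, $E=C$ and each core entity class $E$;
- $0,1:T\to T'$ and $\mathsf{nx}:T'\to T$;
- $\mathsf{out}_E:T\to E$, for each core entity class $E$.

Give the names distinct binary codes of length $\ell=\lceil\log_2\nu\rceil$. For a name $v$ of class $F$ with code $c_1\cdots c_\ell$, let
$$J_E(v)=\mathsf{in}_E\ c_1\,\mathsf{nx}\cdots c_\ell\,\mathsf{nx}\ \mathsf{out}_F .$$
Let $\mathsf{exit}(v)$ be the inverse of the word $J_C(v)$. For a script $w$, obtain $\hat w$ by replacing each jump $\langle v\rangle$ by $J_E(v)$, where $E$ is the current class, initially $B$. The family consists of:

- $\hat w\,\mathsf{exit}(v)$ for each script prefix $w$ ending in a jump $\langle v\rangle$;
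- $\hat w\,\mathsf{exit}(v)$ for each demand $\mathsf{hit}(w,v)$;
- $\hat w\,J_E(v)\,\mathsf{exit}(v)$ for each demand $\mathsf{miss}(w,v)$, where $w$ ends in class $E$.

These words lead from $B$ to $C$. They are valid paths because $\overline{\mathsf{out}}$ is not functional, and their number and lengths are as stated.

(From a witness to the demands) Let $b,c$ be as in Definition 3. Since $J_C(v)$ is functional, at most one entity has a walk to $c$ spelling $\mathsf{exit}(v)$. It exists for every name in use, and we interpret $v$ as this entity. For every path ending in $\mathsf{exit}(v)$, the front just before that suffix contains $v$.

Up to the end of its last jump, $\hat w$ is functional, so its fronts have at most one element. By the paths of the first kind, the front after each jump $\langle v\rangle$ is exactly $\{v\}$. No core entity is burnt in the interior of a jump word. Hence $\hat w$ reproduces the run of $w$ on the core.

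The $\mathsf{hit}$ demands follow at once. For a $\mathsf{miss}$ demand, $v$ is burnt at the end of $\hat w\,J_E(v)$, and therefore not during $\hat w$.

(From the demands to a witness) Take a core skeleton satisfying the demands. For each $\mathsf{miss}$ demand, attach at the target of its last jump a fresh pendant path spelling the rest of its script. This respects the cardinalities, because that word is valid and its first letter is not functional. By the argument of Lemma 1, no run changes on old entities. Every $\mathsf{miss}$ script now ends with a nonempty front.

Add entities $b$ of class $B$ and $c$ of class $C$. Give each core entity, and each of $b$ and $c$, a private binary tree of $T$- and $T'$-entities. Arrange the tree so that $J_E(v)$ leads from its owner to $v$, for every name $v$.

Before the suffix $\mathsf{exit}(v)$, a traversal enters a tree only in the step just after its owner is burnt. The tree is then entirely unburnt, so the jump words act exactly as jumps. By the demands, every path of the family therefore has $v$ in its front when $\mathsf{exit}(v)$ begins.

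At that moment, the tree of $c$ is untouched. The suffix climbs it from the leaf for $v$, one level per step, and burns $c$ at the last step. ∎

**Lemma 3.** *$\mathsf{closure}(f)$ forces $f$ to map live cells to live cells. It holds when the links are standard and $f$ is total on a nonempty class.*

*Proof.* Let $x\in A$ be live. Apply (G) to the first guard and the walk $z_2,x,z_3$. Then $x$ is burnt during $\langle z_1\rangle l_1'\bar f\,\bar l_2$, necessarily at the step $\bar f$. So $f(x)$ exists, and $l_1'$ joins $z_1$ to it.

Now apply (G) to each of the other guards and the walk $z_1,f(x),x,z_j$. The script $\langle z_i\rangle l_i'\bar l_1'$ burns nothing of class $A$, so it burns $f(x)$. Hence $l_i'$ joins $z_i$ to $f(x)$ for $i=2,3$, and $f(x)$ is live.

Conversely, under the stated conditions, the fronts of the first guard are $\{z_1\},A',A,\{z_2\},\emptyset$. Those of the other guards are $\{z_i\},A',\{z_1\},\emptyset$. All six demands hold. ∎

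**Claim 1.** *(D1)–(D5) are satisfiable if and only if the record system has a model, and the live cells then form a model.*

*Proof.* (Only if part) Let $X$ be the set of live cells of $N_0$ and $N_1$. By (D1) and Lemma 3, $o\in X$, and $f_1,f_2$ map $X$ injectively into itself. As $X$ is finite, they are permutations, and they interchange the two classes.

Fix $x\in X$ and a group $g$. By (D2) and (G), there is an entity $a$ of class $L$ such that $g,a,x$ is a walk spelling $\gamma\lambda$. If $a$ were not named by a label of $g$, the script of (D3) would burn $a$, $x$ and $z_3$. So some label of $g$ is joined to $x$, and we let $x$ choose one such label.

This choice is consistent, since a violated pair $(\alpha,\beta)$ would make a script of (D4) burn $\beta$. By the first demand of (D5), no $x\ne o$ chooses $y{=}1$. By the second, $o$ does not choose $y{=}0$. Hence $X$ is a model with origin $o$.

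(If part) Let $N_0$ and $N_1$ be the parity classes of a model, with the origin $o$ in $N_0$. Interpret all names by distinct entities and use standard links. Join each group to its labels by $\gamma$. Fix a consistent choice of labels, and join each label by $\lambda$ to the cells that choose it.

Then (D1) holds by Lemma 3. In (D2), the step $\lambda$ burns the whole cell class, the next front is $\{z_2\}$, and the following front is empty. The scripts of (D3) stop at $\gamma$. The demands (D4) hold by consistency, since $\alpha\ne\beta$ in every pair. Finally, (D5) holds because $o$ is the unique origin. ∎

**Claim 2.** *(B1)–(B4) are satisfiable if and only if the pieces fit into the bins.*

*Proof.* (Only if part) By (B3), the functional word $W_{\rm bins}$ runs to its end. It visits distinct $N$-entities $x_{j,1},\dots,x_{j,\kappa}$ for $j=1,\dots,m$, which we call the *slots* of bin $j$. The word $es$ leads from $x_{j,i}$ to $x_{j,i+1}$ for $i<\kappa$.

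Put $y_j=e(x_{j,\kappa})$. Since $z_4$ was burnt first, $u(y_j)\ne z_4$. Every live $N$-entity is a slot, because any other would let the script of (B3) burn $z_3$.

By (B2), the word $W_{\rm pieces}$ visits $\sum_in_i$ distinct $N$-entities, starting at $o$. By (B1) and Lemma 3, every entity that it visits is live. So these $N$-entities are slots.

Suppose that this run applies $es$ at a last slot $x_{j,\kappa}$. Then $y_j$ and $s(y_j)$ are live, and we can apply (G) to (B4) and the walk $z_1,y_j,s(y_j),z_3$. The script $\langle o\rangle\langle z_4\rangle\bar u\,\bar l_1'$ does not burn $y_j$, and the only $N$-entity that it burns is $o$. Hence $s(y_j)=o$. This is impossible, because the run of (B2) cannot return to $o$.

Thus piece $i$ occupies $n_i$ slots of a single bin, and different pieces occupy different slots. This is a packing.

(If part) Take $m\kappa$ slots as the entities of $N$, and let $e$ be a bijection onto $M$. Place each piece on consecutive slots of its bin. Let $o$ be the first slot of the first piece, $o'$ the last slot of the last piece, and $o''=x_{1,1}$. Use standard links, and take further distinct hubs $z_4,g_1,\dots,g_m$. Define the remaining letters as follows.

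- For $i<\kappa$, let $s(e(x_{j,i}))=x_{j,i+1}$ and $u(e(x_{j,i}))=z_4$.
- For $y_j=e(x_{j,\kappa})$, let $s(y_j)=o$ and $u(y_j)=g_j$. For $j<m$, let $u'(g_j)=x_{j+1,1}$.
- If $x$ is the last slot of piece $i<q$, let $d(e(x))$ be the first slot of piece $i+1$. Elsewhere, let $d$ take the value $o$.

Then (B1) holds by Lemma 3, and (B2) holds by construction. In (B3), every slot is burnt before the last jump, so the front after $l_1$ is empty. In (B4), the step $\bar u$ burns all of $M$ except the $y_j$. This front is nonempty because $\kappa\ge2$. The next fronts are $\{z_1\}$, $\{y_1,\dots,y_m\}$ and $\emptyset$, the last because $o$ is already burnt. ∎
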